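# The Limits of FedPAGE: A Sharp Threshold for Local Steps and the Exact Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAGE (Zhao, Li and Richtárik, 2021) combines the PAGE gradient estimator with $K$ local steps. In each round it contacts all $N$ clients with probability $p=S/N$, and $S$ sampled clients otherwise. We determine, up to absolute constants, how far its two guarantees can be improved.

1) In the nonconvex setting, with model averaging or any server extrapolation, the total local step size $K\eta_l$ has a threshold of order $p/L$. Below it, FedPAGE keeps its rate. Above it, for every $K\ge2$, the method can fail to converge even with identical clients and exact gradients: with probability $0.9$, the gradient norm at every iterate exceeds a constant independent of the number of rounds. Consequently, FedPAGE with ordinary model averaging needs $\Theta(\frac{N}{S\epsilon^2})$ rounds and saves no communication over gradient descent.

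2) In the convex setting, the average optimality gap of optimally tuned FedPAGE after $R\ge N/S$ rounds is $\Theta(\frac{1+N^{2/3}/S}{R})$ in the worst case. This improves the known exponent $3/4$ to $2/3$, and no choice of $K$ or of constant step sizes improves it further. SCAFFOLD attains the exponent $1/2$ on the same class, which reverses the published comparison of the two methods.

## 1 Introduction

Federated methods save communication by sampling clients and by letting each sampled client take several steps (McMahan et al., 2017). Sampling adds variance to the server's update, and local steps add drift. SCAFFOLD (Karimireddy et al., 2020) controls both with stored client gradients. FedPAGE (Zhao et al., 2021) uses the recursive estimator of SARAH and PAGE (Nguyen et al., 2017; Li et al., 2021). For $S\le\sqrt N$, its published round complexities are $O(\frac{\sqrt N}{S\epsilon^2})$ for nonconvex objectives and $O(\frac{N^{3/4}}{S\epsilon})$ for convex objectives.

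These results leave two questions. First, they require very short local trajectories, which the server then extrapolates by a factor $\alpha=\eta_g/(K\eta_l)$. In the nonconvex theorem $\alpha$ is of order $\sqrt{NS}$, whereas ordinary model averaging has $\alpha=1$. Are such short trajectories necessary? Second, is $3/4$ the true convex exponent? We answer both questions with matching bounds.

**Table 1.** Results for $p=S/N$, $S\le\sqrt N$ and large $N$, with problem constants suppressed. The nonconvex rows assume $K\ge2$, $\alpha\ge1$ and small $\epsilon$. The convex rows give the average gap after $R\ge N/S$ rounds.

| Quantity | Zhao et al. (2021) | This paper |
|---|---|---|
| Nonconvex: largest safe $K\eta_l$ | $\Omega(\sqrt S/N)$ | $\Theta(S/N)$ |
| Nonconvex: rounds | $O(\frac{\sqrt N}{S\epsilon^2})$ at $\alpha\asymp\sqrt{NS}$ | $\Theta(\frac{N}{\alpha S\epsilon^2})$ for $1\le\alpha\le\sqrt N$ |
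| Convex: FedPAGE | $O(\frac{N^{3/4}}{SR})$ | $\Theta(\frac{N^{2/3}}{SR})$ |
| Convex: SCAFFOLD | $O(\frac{N}{SR})$, as quoted there | $O(\frac{\sqrt N}{SR})$ |

### 1.1 Our contributions

1. We construct smooth objectives, bounded below, on which FedPAGE fails whenever $K\ge2$ and $800p/L\le K\eta_l\le\eta_g$ (Theorem 4.2). We prove convergence for $K\eta_l\le p/(16L)$, a range $\sqrt S$ times larger than previously known (Theorem 4.1). Together these give the exact dependence of the round complexity on $\alpha$ (Theorem 4.3).

2. We prove the convex rate with exponent $2/3$, allowing nonconvex clients (Theorem 5.1). We match it with one-dimensional examples whose clients are convex (Theorem 5.2). Both results include PAGE as the case $K=1$.

3. We show that both obstructions are specific to the estimator. Keeping the local updates out of the server's recursion raises the admissible local step size to order $1/L$ (Proposition 4.4). SCAFFOLD beats the convex lower bound by a factor $N^{1/6}$ (Proposition 5.3).

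### 1.2 Related works

PAGE has optimal gradient complexity for nonconvex finite sums (Li et al., 2021), even under individual smoothness (Peng et al., 2026). For a convex average of nonconvex functions, Katyusha X (Allen-Zhu, 2018) matches the lower bound of Zhou and Gu (2019) up to logarithms. These bounds concern the best method for a problem class and do not decide how FedPAGE behaves.

Condat and Richtárik (2025) give refined stationarity and Polyak–Łojasiewicz guarantees for PAGE with weakly convex components. Driggs et al. (2022) bound function values for recursively biased estimators, with a separate term proportional to the initial gap. Our convex results account for that gap as well. The error accumulated in one SARAH loop is bounded from above by Nguyen et al. (2017), and our convex example shows that an error of this size can stop the method.

The closest negative results concern other local methods: FedAvg (Karimireddy et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022) and SCAFFOLD (Tovmasyan et al., 2026). The last of these shows that, under partial participation, identical clients need not get the full benefit of local steps. As in that literature, our instances may depend on the step sizes. Fitting a smooth function to a prescribed trajectory is an idea used by Drori and Shamir (2020). We know of no earlier lower bound specific to FedPAGE.

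## 2 Setup and Notation

The objective is
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\frac1M\sum_{j=1}^Mf_{i,j}(x),\qquad x\in\mathbb R^d .$$
The following assumption holds throughout.

**Assumption 1 ($L$-smoothness).** Every $\nabla f_{i,j}$ is $L$-Lipschitz.

Write $f^*=\inf f$ and $\delta_r=\mathbb Ef(x^r)-f^*$. In the *nonconvex setting*, $f(x^0)-f^*\le\Delta$ and the goal is $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. In the *convex setting*, $f$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le D$, while the $f_i$ may be nonconvex. There we use the criterion of Zhao et al. (2021), the average gap $\frac1R\sum_{r=1}^R\delta_r$.

We abbreviate the global step size by $\eta=\eta_g$. The total local step size is $\tau=K\eta_l$ if $K\ge2$, and we set $\tau=0$ if $K=1$. The average gradient over a minibatch $\mathcal I$ is $\nabla_{\mathcal I}f_i$, and $x_+=\max\{x,0\}$. All our examples have $f_{i,j}=f_i$, so they apply to every minibatch size. We have not optimized constants.

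## 3 The FedPAGE Algorithm

We recall the method with exact full rounds ($b_1=M$ in the original notation). The other minibatches are fresh uniform samples of any size, including one.

**Algorithm 1 (FedPAGE).** Round $0$ is *full*. Each later round is independently full with probability $p$ and *partial* otherwise.

- In a full round, $g^r=\nabla f(x^r)$.
- In a partial round, the server draws a uniform set $S^r$ of $S$ clients. Each of them sets $y_{i,0}=x^r$ and computes
$$\begin{aligned}
g_{i,0}&=g^{r-1}+\nabla_{\mathcal I}f_i(x^r)-\nabla_{\mathcal I}f_i(x^{r-1}),\\
y_{i,k+1}&=y_{i,k}-\eta_lg_{i,k}&&(0\le k<K),\\
g_{i,k}&=g_{i,k-1}+\nabla_{\mathcal I}f_i(y_{i,k})-\nabla_{\mathcal I}f_i(y_{i,k-1})&&(1\le k<K).
\end{aligned}$$
The server forms $g^r=\frac1{SK\eta_l}\sum_{i\in S^r}(x^r-y_{i,K})=\frac1{SK}\sum_{i\in S^r}\sum_{k<K}g_{i,k}$.
- In both cases, $x^{r+1}=x^r-\eta g^r$.

When $\eta=K\eta_l$, a partial round averages the local models.

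The vector $g^r$ both moves the model and seeds the next estimator. In a partial round, its error $e^r=g^r-\nabla f(x^r)$ therefore obeys
$$e^r=e^{r-1}+\xi^r+\zeta^r,\tag{1}$$
where
$$\xi^r=\frac1S\sum_{i\in S^r}g_{i,0}-g^{r-1}-\nabla f(x^r)+\nabla f(x^{r-1}),\qquad \zeta^r=g^r-\frac1S\sum_{i\in S^r}g_{i,0}.$$
Both errors persist until the next full round, about $1/p$ rounds later. The drift $\zeta^r$ has relative size $\tau L$ and can compound, which produces the threshold $\tau L\asymp p$. The sampling error $\xi^r$ is centered, but its accumulated value can cancel the true gradient. This produces the exponent $2/3$.

## 4 FedPAGE in Nonconvex Setting

### 4.1 Local steps below the threshold

**Theorem 4.1 (Convergence).** Suppose that
$$\eta L\le\tfrac14\min\{1,\sqrt{pS}\},\qquad \tau L\le p/16.\tag{2}$$
Then $\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\le\frac{2\Delta}{\eta R}$ for every $R\ge1$.

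For $p=S/N$ and the largest allowed $\eta$, this gives $O((1+\sqrt N/S)L\Delta/\epsilon^2)$ rounds. Zhao et al. (2021) obtain this rate for $\tau L=O(p/\sqrt S)$.

### 4.2 Local steps above the threshold

**Theorem 4.2 (Failure with identical clients).** Let $p\le1/40000$, $K\ge2$ and
$$800p/L\le K\eta_l\le\eta_g .$$
For every $\Delta>0$ and $R$, there is a finite-dimensional instance with all $f_{i,j}=f$ and $f(x^0)-f^*\le\Delta$ such that
$$\mathbb P\Big(\min_{0\le r\le R}\|\nabla f(x^r)\|^2\ge\frac{pL\Delta}{12000}\Big)\ge0.9 .$$

The bound is independent of $R$. It covers step sizes far below $1/L$, and the clients have no noise or heterogeneity.

Each coordinate of the example waits on a nearly flat slope until an assigned window of rounds. It then meets bumps that increase $|g^r|$ by a factor $1+\Omega(\gamma)$ per partial round, where $\gamma=400p$. If the window contains no full round, the coordinate climbs far up a ramp and takes a long time to descend. The amplification grows faster with the window length than the probability of this event decays. With enough windows, some coordinate is therefore on its ramp at all times after an initial period.

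**Theorem 4.3 (Exact round complexity).** Let $p\le1/40000$, $K\ge2$, $\alpha\ge1$ and $\epsilon^2\le pL\Delta/15000$. Consider FedPAGE with $\eta_g=\alpha K\eta_l$.

(a) Suppose that some $\eta_l$ and some rule for selecting $\hat x\in\{x^0,\dots,x^R\}$ guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on all instances with identical clients. Then
$$R\ge\frac{L\Delta}{6400\,\alpha p\,\epsilon^2}.$$

(b) If $\alpha\le\min\{1,\sqrt{pS}\}/p$, then $R=\lceil32L\Delta/(\alpha p\epsilon^2)\rceil$ rounds suffice on all instances, for a suitable $\eta_l$.

For $p=S/N$, the complexity is thus $\Theta(\frac{NL\Delta}{\alpha S\epsilon^2})$ throughout $1\le\alpha\le\min\{\sqrt N,N/S\}$. A round contacts at least $pN$ clients on average, so model averaging costs $\Omega(NL\Delta/\epsilon^2)$ contacts, as gradient descent does. With model averaging and $S\le\sqrt N$, passing from one local step to two multiplies the worst-case cost by order $\sqrt N$.

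Mime (Karimireddy et al., 2021) and CE-LSGD (Patel et al., 2022) build their server estimators only from gradients at server iterates. The same design removes the obstruction here, at the cost of a second uploaded vector.

**Proposition 4.4.** Let $\tilde g^r=\frac1S\sum_{i\in S^r}g_{i,0}$ in partial rounds and $\tilde g^r=\nabla f(x^r)$ in full rounds. Replace $g^{r-1}$ by $\tilde g^{r-1}$ in the definition of $g_{i,0}$. Then Theorem 4.1 holds with $\tau L\le1/16$ in place of $\tau L\le p/16$.

## 5 FedPAGE in Convex Setting

### 5.1 An improved convergence rate

**Theorem 5.1 (Convex upper bound).** In the convex setting, suppose that
$$\eta L\le\tfrac14\min\{1,(p^2S)^{1/3}\},\qquad \tau L\le\frac{p}{64\sqrt{1+\ln R}}.$$
Then $\sum_{r=1}^R\delta_r\le\frac{5D^2}{2\eta}$. In particular, $p=S/N$ and the largest allowed $\eta$ give
$$\frac1R\sum_{r=1}^R\delta_r\le10\Big(1+\frac{N^{2/3}}S\Big)\frac{LD^2}R .$$

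The factor $1+N^{2/3}/S$ replaces the three factors $N^{3/4}/S$, $N^{1/4}$ and $N/S$ that Zhao et al. (2021) obtain in different ranges of $S$. The rate of gradient descent is already reached at $S=N^{2/3}$. The local step size also depends only logarithmically on the horizon, where the earlier analysis needs a factor $R^{-1/2}$.

### 5.2 A matching lower bound

**Theorem 5.2 (Convex lower bound).** There is an absolute constant $c>0$ with the following property. Let $S\le N/2$, $p\le1/2$ and $K\ge1$. Each statement below holds on some one-dimensional instance of the convex setting whose clients are convex and share a minimizer.

(a) If $\eta_g,\eta_l\le100/L$ and $R\ge1$, then with probability at least $c(1-p)^{R-1}$, every $x$ in the convex hull of $x^0,\dots,x^R$ satisfies
$$f(x)-f^*\ge cLD^2\max\{R^{-1},(SR)^{-1/3}\}.$$

(b) For arbitrary $\eta_g,\eta_l>0$ and every $R\ge1/p$,
$$\frac1R\sum_{r=1}^R\delta_r\ge c\big(1+(p^2S)^{-1/3}\big)\frac{LD^2}R .$$

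Part (b) matches Theorem 5.1 for all these $p$ and $S$. Changing $p$ cannot lower the exponent in the communication cost. Indeed, a round contacts at least $\max\{pN,S\}\ge(pN)^{2/3}S^{1/3}$ clients on average, and the product of this quantity with $(p^2S)^{-1/3}$ is $N^{2/3}$.

For comparison, consider SCAFFOLD with $K=1$ and exact client gradients, which is minibatch SAGA (Defazio et al., 2014). Give it one initial full round, as FedPAGE has. It sets $\phi_i^0=x^0$ and iterates
$$g^r=\frac1S\sum_{i\in S^r}\big(\nabla f_i(x^r)-\nabla f_i(\phi_i^r)\big)+\frac1N\sum_{i=1}^N\nabla f_i(\phi_i^r),\qquad x^{r+1}=x^r-\eta g^r,$$
where $\phi_i^{r+1}=x^r$ for $i\in S^r$ and $\phi_i^{r+1}=\phi_i^r$ otherwise.

**Proposition 5.3.** In the convex setting, this method with $\eta=\frac1{8L}\min\{1,S/\sqrt N\}$ satisfies
$$\frac1R\sum_{r=1}^R\delta_r\le8\Big(1+\frac{\sqrt N}S\Big)\frac{LD^2}R .$$

For convex clients, bounds of this type follow by balancing the step size in standard analyses (Khaled et al., 2023). We give a short proof for nonconvex clients, adapting an idea from the SVRG analysis of Allen-Zhu (2018), so that both methods are compared on the same class.

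For $S\le\sqrt N$, the worst-case average gap of FedPAGE is therefore larger by a factor $\Omega(N^{1/6})$. In the step size range of part (a), the separation holds at $R=\lfloor N/S\rfloor$ for every way of selecting or averaging iterates.

## 6 Conclusion

For $\eta_g\ge K\eta_l$, the nonconvex guarantee of FedPAGE extends to total local step sizes of order $p/L$ and no further. Its full communication advantage thus requires extrapolation by order $\min\{\sqrt N,N/S\}$. Its convex guarantee improves to the exponent $2/3$ and no further.

These are worst-case statements for constant step sizes, and they are compatible with gains from local steps on particular datasets. The nonconvex lower bound does not cover $\eta_g<K\eta_l$. The convex lower bound arises in the first $1/p$ rounds, so it does not exclude a gain from discarding early iterates when $R\gg1/p$.

## References

- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
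- L. Condat and P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- D. Driggs, J. Liang and C.-B. Schönlieb. On biased stochastic gradient estimation. JMLR, 2022.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
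- S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. NeurIPS, 2021.
- A. Khaled, O. Sebbouh, N. Loizou, R. Gower and P. Richtárik. Unified analysis of stochastic gradient methods for composite convex and smooth optimization. JOTA, 2023.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
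- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
- H. Zhao, Z. Li and P. Richtárik. FedPAGE: A fast local stochastic gradient method for communication-efficient federated learning. arXiv:2108.04755, 2021.
- D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

# Appendices

## A Technical Lemmas

**Lemma A.1.** Let $\eta L\le1/2$, $x^+=x-\eta g$ and $e=g-\nabla f(x)$. Then
$$f(x^+)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2-\tfrac\eta4\|g\|^2+\tfrac\eta2\|e\|^2.\tag{3}$$
If $f$ is convex, then for every $z$,
$$2\eta\big(f(x^+)-f(z)\big)\le\|x-z\|^2-\|x^+-z\|^2-2\eta\langle e,x-z\rangle+2\eta^2\|e\|^2.\tag{4}$$

*Proof.* Inequality (3) is the descent lemma of Li et al. (2021). It follows from smoothness and $2\langle\nabla f(x),g\rangle=\|\nabla f(x)\|^2+\|g\|^2-\|e\|^2$. For (4), convexity and smoothness give
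$$f(x^+)-f(z)\le\langle g,x^+-z\rangle-\langle e,x-z\rangle+\eta\langle e,g\rangle+\tfrac\eta4\|g\|^2 .$$
Now use $2\eta\langle g,x^+-z\rangle=\|x-z\|^2-\|x^+-z\|^2-\eta^2\|g\|^2$ and $\langle e,g\rangle\le\|e\|^2+\|g\|^2/4$. ∎

**Lemma A.2.** Let $Z_1,\dots,Z_N$ be independent random vectors. Their average over an independent uniform $S$-subset has variance at most $\frac1{SN}\sum_i\mathbb E\|Z_i\|^2$.

*Proof.* Condition on the subset. The expected conditional variance is $\frac1{SN}\sum_i\mathbb E\|Z_i-\mathbb EZ_i\|^2$. The conditional mean is an average sampled without replacement, so its variance is at most $\frac1{SN}\sum_i\|\mathbb EZ_i\|^2$. ∎

**Lemma A.3.** If $\tau L\le1$, then $\|\frac1K\sum_{k<K}g_{i,k}-g_{i,0}\|\le\tau L\|g_{i,0}\|$.

*Proof.* We have $\|g_{i,k}-g_{i,k-1}\|\le\eta_lL\|g_{i,k-1}\|$. Hence $\|g_{i,k}-g_{i,0}\|\le((1+\eta_lL)^k-1)\|g_{i,0}\|\le2k\eta_lL\|g_{i,0}\|$. Average over $k$. ∎

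We also use Young's inequality $\|a*b\|_j\le\|a\|_1\|b\|_j$ for convolutions of sequences. With $q=\sqrt{1-p}$, the kernels we need satisfy
$$\sum_{j\ge1}q^j\le\frac2p,\qquad\sum_{j\ge1}q^{2j}\le\frac1p,\qquad\sum_{j\ge1}jq^{2j}\le\frac1{p^2}.\tag{5}$$

## B Missing Proofs in Section 4

### B.1 Proofs of Theorem 4.1 and Proposition 4.4

*Proof of Theorem 4.1.* Let $u^r$ and $w^r$ be the sums of $\xi^s$ and of $\zeta^s$ since the last full round. Both vanish in a full round, and $e^r=u^r+w^r$ by (1). Let $U_r,W_r,G_r$ be the root mean square norms of $u^r,w^r,g^r$. Norms of these sequences are taken over $0\le r<R$. Put $\beta=\eta^2L^2/S$.

Given the past, $\xi^r$ is centered, with second moment at most $\beta\|g^{r-1}\|^2$ by Lemma A.2. Since $\|g_{i,0}\|\le(1+\eta L)\|g^{r-1}\|$, Lemma A.3 gives $\|\zeta^r\|\le2\tau L\|g^{r-1}\|$. The type of round $r$ is independent of the past, so
$$U_r^2\le q^2(U_{r-1}^2+\beta G_{r-1}^2),\qquad W_r\le q(W_{r-1}+2\tau LG_{r-1}).$$
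Unrolling yields
$$U_r^2\le\beta\sum_{s<r}q^{2(r-s)}G_s^2,\qquad W_r\le2\tau L\sum_{s<r}q^{r-s}G_s.\tag{6}$$
By (5),
$$\|U\|_2^2\le\frac\beta p\|G\|_2^2,\qquad\|W\|_j\le\frac{4\tau L}p\|G\|_j\quad(j=1,2).\tag{7}$$
Under (2), both $\|U\|_2$ and $\|W\|_2$ are at most $\|G\|_2/4$. Thus $\sum_{r<R}\mathbb E\|e^r\|^2\le\|G\|_2^2/4$, and summing (3) gives
$$\frac\eta2\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2+\frac\eta8\|G\|_2^2\le f(x^0)-f^*.\tag{8}$$
This proves the theorem. ∎

*Proof of Proposition 4.4.* Now $u^r=\tilde g^r-\nabla f(x^r)$ satisfies the same bound $\|U\|_2\le\|G\|_2/4$. Moreover $e^r=u^r+\zeta^r$, where $\zeta^r=g^r-\tilde g^r$ vanishes in full rounds. In a partial round, $\|g_{i,0}-\tilde g^r\|\le2\eta L\|g^{r-1}\|$, so Lemma A.3 gives
$$\|\zeta^r\|\le\tfrac1{16}\big(\|g^r\|+\|\zeta^r\|+\tfrac12\|g^{r-1}\|\big).$$
Hence $\sum_{r<R}\mathbb E\|\zeta^r\|^2\le\|G\|_2^2/100$, and (8) follows as before. ∎

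### B.2 Proof of Theorem 4.2

Put
$$\gamma=400p\le\tfrac1{100},\qquad m=\lceil1/p\rceil,\qquad\mu=\frac\gamma{100\eta},\qquad\epsilon_0^2=\frac{pL\Delta}{12000}.$$
The hypotheses say that $2\gamma/L\le\tau\le\eta$.

All clients hold the same separable function. Once the types of the rounds are fixed, its coordinates evolve separately. For one summand $\varphi$, write $h=-\varphi'$ and $v^r=-g^r$, so that $x^{r+1}=x^r+\eta v^r$. A full round has $v^r=h(x^r)$. In a partial round the local recursion telescopes to
$$y_0=x^r,\qquad v_k=v^{r-1}+h(y_k)-h(x^{r-1}),\qquad y_{k+1}=y_k+\eta_lv_k,\qquad v^r=\frac1K\sum_{k<K}v_k.\tag{9}$$

**Lemma B.1 (One coordinate).** Let $t,T\ge m$ and $n\ge1$ be integers, and let $0<a\le\epsilon_0$ satisfy
$$\frac{6a}\gamma\big((1+\gamma/6)^n-1\big)\ge2\epsilon_0T.\tag{10}$$
There are an $L$-smooth $\varphi:\mathbb R\to\mathbb R$ and a point $x^0$ with $\varphi(x^0)-\inf\varphi\le16a^2t/L$ such that:

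(i) $|\varphi'(x^r)|\ge a$ for $r\le t$, whatever the types of the rounds;

(ii) if rounds $t,\dots,t+3n-1$ are partial, then $\varphi'(x^r)=\epsilon_0$ for $t+3n\le r\le t+3n+T$, whatever the types of the other rounds.

*Proof.* **Step 1: waiting.** Set $x^0=-t\eta a$ and $h=a$ on $(-\infty,0]$. Since $\tau\le\eta$, every round $r<t$ evaluates $h$ only on this half-line and has $v^r=a$. Thus $x^t=0$, and (i) holds.

**Step 2: amplification.** We continue $h$ along the trajectory on which rounds $t,\dots,t+n-1$ are partial. Start from the function $a-\mu x_+$. For $r=t,\dots,t+n-1$ in turn, put $v=v^{r-1}$ and add the tent
$$\theta_r(y)=\frac\gamma\tau\big(\min\{y-x^r,\ x^r+\tau v-y\}\big)_+ .$$
We claim that
$$(1+\gamma/6)v\le v^r\le(1+\gamma)v,\tag{11}$$
and that both the support of $\theta_r$ and the local points of round $r$ lie in $[x^r,x^{r+1}]$. In particular, later tents do not alter round $r$.

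Assume the claim for earlier rounds. All tents vanish at $x^{r-1}$, so whenever $y_k\ge x^r$, equation (9) reads
$$v_k=v+\theta_r(y_k)-\mu\big(y_k-(x^{r-1})_+\big).$$
If $|v_j-v|\le\gamma v$ for all $j<k$, then $y_k\ge x^r$ and $0\le y_k-(x^{r-1})_+\le3\eta v$. The subtracted term then lies in $[0,0.03\gamma v]$, while $0\le\theta_r\le\gamma v/2$. By induction, $|v_k-v|\le\gamma v$ for every $k<K$.

It follows that $|y_k-x^r-\frac kK\tau v|\le\gamma\tau v$, and hence
$$\theta_r(y_k)\ge\gamma v\big(\min\{k/K,1-k/K\}-\gamma\big).$$
For $K\ge2$, the average of this minimum over $k<K$ is $\lfloor K^2/4\rfloor/K^2\ge2/9$. Since $2/9-0.01-0.03>1/6$, we obtain (11). The local points increase to $y_K=x^r+\tau v^r\le x^{r+1}$, and $x^r+\tau v\le x^{r+1}$ as well. This proves the claim.

**Step 3: the ramp.** Let $X=x^{t+n}$ and $\bar v=v^{t+n-1}$. By (10) and (11),
$$2\eta\epsilon_0T\le X\le n\eta\bar v .$$
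Since $\gamma T\ge400$, we have $\mu X\ge8\epsilon_0$, so $h(X)=a-\mu X<-\epsilon_0$. Keep $h$ on $(-\infty,X]$, and for $x\ge X$ define
$$h(x)=\min\{-\epsilon_0,\ h(X)+\mu(x-X)\}.$$
This extension is continuous, is nondecreasing on $[X,\infty)$, and equals $-\epsilon_0$ on $[2X,\infty)$.

Assume the event in (ii). In round $t+n$, equation (9) gives $v_k\ge(1-\mu\eta)\bar v\ge0.9\bar v$ for all $k$. From then until the next full round the velocity cannot decrease, because $h$ is nondecreasing on $[X,\infty)$. In particular,
$$x^{t+3n}\ge X+1.8n\eta\bar v\ge2.8X.$$
The next full round resets the velocity to $-\epsilon_0$. After that, a round of either type moves the iterate by $-\eta\epsilon_0$, as long as this step stays in $[2X,\infty)$. Since $\eta\epsilon_0T\le X/2$, statement (ii) follows.

**Step 4: smoothness and gap.** The supports of the tents have disjoint interiors. So $h$ is Lipschitz with constant $\gamma/\tau+\mu\le2\gamma/\tau\le L$.

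By (11), $v^{r-1}-a\le\gamma\sum_{s=t}^{r-1}v^s=\gamma x^r/\eta$. As $\gamma^2/\eta\le\mu$, the height of $\theta_r$ is at most $a+\mu x^r/2$. Thus $h(x)\le2a-\mu x/2$ on $[0,X]$, and $h<0$ beyond $X$. Consequently,
$$\varphi(x^0)-\inf\varphi=\sup_x\int_{x^0}^xh\le\eta a^2t+\frac{4a^2}\mu=\eta a^2\Big(t+\frac1p\Big)\le2\eta a^2t .$$
This finishes the proof when $\eta L\le8$.

**Step 5: large global steps.** If $\eta L>8$, keep the point $x^1$ and keep $h$ on $[x^1,\infty)$. Put $b=2a\sqrt t$, move the starting point to $x^0=x^1-\eta b$, and set
$$h(x)=\max\{-b,\ b-L(x-x^0),\ a-L(x^1-x)\}\qquad(x\le x^1).$$
The new function is $L$-Lipschitz, with $h(x^0)=b\ge a$ and $h(x^1)=a$. Round $0$ still arrives at $x^1$ with $v^0-h(x^0)=0$, so (i) and (ii) are unaffected.

On $[x^0,x^1]$, the function $h$ first falls linearly from $b$ to $-b$. It then equals $-b$ on an interval of length at least $\eta b-4b/L\ge\eta b/2$, and finally rises linearly to $a\le b$. Its integrals from $x^0$ within this range are therefore at most $b^2/(2L)$, and $\int_{x^0}^{x^1}h\le-2\eta a^2t$. By Step 4, integrals from $x^1$ onward are at most $2\eta a^2t$. Also $h>0$ to the left of $x^0$. The gap is thus at most $b^2/(2L)=2a^2t/L$. ∎

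*Proof of Theorem 4.2.* Let $T_k=3^{6k}m$. For each $k\ge1$ with $T_k<R$, choose $81^k$ disjoint windows of $3km$ consecutive rounds inside $[T_{k-1},T_k)$. They fit because $3k\cdot81^k\le3^{5k}\le3^{6k}-3^{6k-6}$.

To a window starting at round $t$, assign one coordinate from Lemma B.1 with
$$n=km,\qquad a=3^{-6k}\epsilon_0,\qquad T=T_{k+1}.$$
Condition (10) holds because
$$(1+\gamma/6)^n-1\ge e^{\gamma km/7}-1\ge e^{57k}-1\ge3^{12k+11}\ge\tfrac{\gamma m}3\,3^{12k+6},$$
where we used $400\le\gamma m\le401$. Add one more coordinate with $a=\epsilon_0$, $t=T_1$, $T=m$ and $n$ large enough for (10).

Let $f$ be the sum of these functions of separate coordinates. It is $L$-smooth, and
$$f(x^0)-f^*\le\frac{16\epsilon_0^2m}L\Big(729+\sum_{k\ge1}81^k\,3^{-12k}\,3^{6k}\Big)\le\frac{12000\epsilon_0^2}{pL}=\Delta .$$

Since $(1-p)^m\ge1/3$, a window of level $k$ contains only partial rounds with probability at least $27^{-k}$. These events are independent for disjoint windows. The probability that some level has no such window is at most $\sum_{k\ge1}e^{-3^k}<0.1$.

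Outside this event, part (ii) of the lemma gives $\|\nabla f(x^r)\|\ge\epsilon_0$ for $T_k\le r\le T_{k+1}$ at every level $k$. By part (i), the extra coordinate gives the same bound for $r\le T_1$. These ranges cover all $r\le R$. ∎

### B.3 Proof of Theorem 4.3

(a) If $\tau L\ge800p$, Theorem 4.2 gives an instance with $\mathbb E\|\nabla f(\hat x)\|\ge0.9\sqrt{pL\Delta/12000}>\epsilon$. We may therefore assume $\eta<800\alpha p/L$.

Take identical clients on $\mathbb R$ and $x^0=0$. Let $f'=-2\epsilon$ up to the point $\Delta/(4\epsilon)$, after which $f'$ rises with slope $L$ to zero and stays there. The gap is $\Delta/2+2\epsilon^2/L\le\Delta$. Since $\tau\le\eta$, we have $x^r=2r\eta\epsilon$ and $|f'(x^r)|=2\epsilon$ for all $r\le\Delta/(8\eta\epsilon^2)$. So $R$ must exceed this number, which gives (a).

(b) Apply Theorem 4.1 with $\tau=p/(16L)$ and $\eta=\alpha\tau$, and draw $\hat x$ uniformly from $x^0,\dots,x^{R-1}$. ∎

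## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

We may take $D=\|x^0-x^*\|$. Since $\min\{1,p^2S\}^{1/3}\le(p^2S)^{1/4}\le\sqrt{pS}$, condition (2) holds. We use the notation and estimates of Appendix B.1. By (8), $\|G\|_2^2\le4LD^2/\eta$. Together with (7), this gives
$$X:=\frac{\eta^2}p\|U\|_2^2\le\frac{\eta^2\beta}{p^2}\|G\|_2^2\le\frac{4(\eta L)^3}{p^2S}D^2\le\frac{D^2}{16}.\tag{12}$$
Define
$$Y=\eta\|W\|_1,\qquad Q=\max_{0\le T\le R}\Big\{\mathbb E\|x^T-x^*\|^2+2\eta\sum_{r=1}^T\delta_r\Big\}\ge D^2 .$$
It suffices to prove $Q\le5D^2$.

**Step 1: the sampling error.** We compare $x^r$ with exact gradient descent started at the last full round. Set $\bar x^r=x^r$ in a full round, and $\bar x^r=\bar x^{r-1}-\eta\nabla f(\bar x^{r-1})$ otherwise. Condition on the types of all rounds and on the history up to the last full round $s\le r$. Then $\bar x^r$ is fixed and $u^r$ has mean zero. Hence
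$$\mathbb E\langle u^r,x^r-x^*\rangle=\mathbb E\langle u^r,x^r-\bar x^r\rangle .$$

The map $x\mapsto x-\eta\nabla f(x)$ is nonexpansive for convex $f$ and $\eta L\le2$, the property used in the stability analysis of Hardt et al. (2016). So $P_r=(\mathbb E\|x^r-\bar x^r\|^2)^{1/2}$ satisfies $P_r\le q(P_{r-1}+\eta U_{r-1}+\eta W_{r-1})$. Young's inequality and (5) give
$$\|P\|_2\le\frac{2\eta}p\|U\|_2+\frac\eta{\sqrt p}\|W\|_1 .$$
By Cauchy–Schwarz,
$$\eta\sum_{r<R}|\mathbb E\langle e^r,x^r-x^*\rangle|\le\eta\|U\|_2\|P\|_2+\sqrt Q\,Y\le2X+\sqrt X\,Y+\sqrt Q\,Y .$$
Also $2\eta^2\sum_{r<R}\mathbb E\|e^r\|^2\le4X+4Y^2$. Sum (4) with $z=x^*$ over $r<T$ and maximize over $T$:
$$Q\le D^2+8X+2\sqrt X\,Y+2\sqrt Q\,Y+4Y^2\le D^2+9X+7Y^2+Q/2 .$$
With (12), this becomes
$$Q\le\tfrac{25}8D^2+14Y^2.\tag{13}$$

**Step 2: the drift.** Let $H=1+\ln R$ and $A^2=\sum_{r<R}(r+1)G_r^2$. Cauchy–Schwarz gives $\|G\|_1\le\sqrt H A$, so $Y\le\eta A/16$ by (7). From (5), (6) and (12),
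$$\sum_{r<R}(r+1)U_r^2\le\frac\beta pA^2+\frac\beta{p^2}\|G\|_2^2\le\frac{A^2}{16}+\frac{D^2}{16\eta^2}.$$
For $W$, insert $\sqrt{r+1}\le\sqrt{s+1}+\sqrt{r-s}$ into (6) and apply Young's inequality to each part:
$$\Big(\sum_{r<R}(r+1)W_r^2\Big)^{1/2}\le2\tau L\Big(\frac{2A}p+\frac{\|G\|_1}p\Big)\le\frac A4 .$$

By (3), $\frac\eta4G_r^2\le\delta_r-\delta_{r+1}+\eta(U_r^2+W_r^2)$. Multiply by $\eta(r+1)$ and sum to obtain
$$\frac{\eta^2A^2}4\le\eta\sum_{r<R}\delta_r+\frac{\eta^2A^2}8+\frac{D^2}{16}.$$
Since $\eta\sum_{r<R}\delta_r\le D^2/8+Q/2$ and $D^2\le Q$, we get $\eta^2A^2\le6Q$. Thus $14Y^2\le\frac{84}{256}Q\le Q/3$, and (13) gives $Q\le5D^2$. ∎

### C.2 Proof of Theorem 5.2

Call the first $N'=\lceil N/2\rceil$ clients *active*. We may draw $S^r$ for every $r\ge1$, independently of the types of the rounds. Put
$$\omega_r=\frac{N}{N'S}\,\big|\{i\in S^r:i\le N'\}\big|\in[0,2].$$
These variables are independent and identically distributed, with mean one.

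**Lemma C.1.** Let $0<\kappa\le1/2$, $\Pi_r=\prod_{s=1}^r(1-\kappa\omega_s)$ and $\sigma=\frac1{448}\sqrt{\kappa/(8S)}$. Then
$$\mathbb P\Big(\kappa\sum_{r\ge0}\Pi_r\le1-\sigma\Big)\ge448^{-2}.$$

*Proof.* The hypergeometric variance formula gives
$$\mathbb E(\omega_r-1)^2=\frac1S\cdot\frac{N-N'}{N'}\cdot\frac{N-S}{N-1}\ge\frac1{4S}.$$
The variable $\omega_r-1$ is a sample mean from a centered population in $[-1,1]$. Sampling with replacement can only increase the expectation of a convex function of the sample sum (Hoeffding, 1963, Theorem 4). Hence $\mathbb E(\omega_r-1)^4\le3/S^2$.

The sequence $\Pi_r$ is nonnegative and nonincreasing, with mean $(1-\kappa)^r$, so it tends to zero almost surely. Telescoping gives $1=\kappa\sum_{r\ge1}\omega_r\Pi_{r-1}$. Therefore
$$Z:=1-\kappa\sum_{r\ge0}\Pi_r=\sum_{r\ge1}\kappa(\omega_r-1)\Pi_{r-1}$$
is a sum of martingale differences.

In this proof, $\|\cdot\|_j$ denotes the $L^j$ norm of a random variable. If $\mathbb E[J\mid I]=0$, expanding the fourth power gives
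$$\mathbb E(I+J)^4\le\mathbb EI^4+8\mathbb EI^2J^2+3\mathbb EJ^4\le(\|I\|_4^2+4\|J\|_4^2)^2 .$$
Apply this to the partial sums of $Z$, using $\mathbb E\Pi_r^4\le\mathbb E\Pi_r=(1-\kappa)^r$. They are bounded in $L^4$, and
$$\|Z\|_4^2\le\frac{4\sqrt3\,\kappa^2}S\sum_{r\ge0}(1-\kappa)^{r/2}\le\frac{14\kappa}S .$$
In particular $\mathbb EZ=0$. Orthogonality of the differences and Jensen's inequality give
$$\|Z\|_2^2\ge\frac{\kappa^2}{4S}\sum_{r\ge0}(1-\kappa)^{2r}\ge\frac\kappa{8S}.$$
By Hölder's inequality,
$$\mathbb EZ_+=\tfrac12\|Z\|_1\ge\frac{\|Z\|_2^3}{2\|Z\|_4^2}\ge\frac{\|Z\|_2}{224}.$$
The Paley–Zygmund inequality for $Z_+$ now yields $\mathbb P(Z\ge\|Z\|_2/448)\ge448^{-2}$. ∎

*Proof of Theorem 5.2(a).* Put $\ell=L/200$, $\kappa=\eta\ell\le1/2$ and $x^0=0$. Condition on rounds $1,\dots,R-1$ being partial, which has probability $(1-p)^{R-1}$. Write $v^r=-g^r$ and $v_{i,k}=-g_{i,k}$.

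In both instances below, every $f_i'$ is nondecreasing and $2\ell$-Lipschitz. Since $2\ell\eta\le1$ and $2\ell\eta_l\le1$, the updates preserve the following order whenever $v^{r-1}\ge0$:
$$0\le v_{i,K-1}\le\dots\le v_{i,0}\le v^{r-1},\qquad\text{so}\qquad0\le v^r\le\frac1S\sum_{i\in S^r}v_{i,0}\le v^{r-1}.\tag{14}$$

*A slow instance.* Give all clients the function with
$$-f'(x)=\min\{a,\ell(D-x)_+\},\qquad a=\ell D\min\{\tfrac12,\tfrac1{4\kappa R}\}.$$
By (14), $x^r\le R\eta a\le D/4$ for all $r\le R$. Since $f'=-a$ on $[D/4,D/2]$, the gap is at least $aD/4$ on the whole convex hull of the iterates.

*A stalling instance.* Let $B=D/3$, take $\sigma$ from Lemma C.1, and define
$$-f'(x)=\begin{cases}\ell\max\{B-x,\sigma B\},&x\le2B,\\ \ell\,((2+\sigma)B-x)_+,&x\ge2B.\end{cases}$$
Active clients hold $(N/N')f$ and the others hold $0$. They all have the minimizer $(2+\sigma)B\le D$.

On the event of Lemma C.1, we claim that $v^r\le\ell B\Pi_r$ for $r<R$. This holds for $r=0$. If it holds for all $s<r$, then
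$$x^{r-1}\le x^r\le B\kappa\sum_{s<r}\Pi_s\le(1-\sigma)B.\tag{15}$$
Both points then lie in the region where $f'$ is affine with slope $\ell$. So (14) gives $v^r\le(1-\kappa\omega_r)v^{r-1}$, proving the claim. Hence (15) holds for all $1\le r\le R$. Since $f'=-\ell\sigma B$ on $[B,2B]$, the gap is at least $\ell\sigma B^2$ on the convex hull.

The worse of the two instances gives a gap of at least an absolute constant times
$$LD^2\max\big\{\sqrt{\kappa/S},\ \min\{1,1/(\kappa R)\}\big\}.$$
This maximum is at least $1/R$. It is also at least $(SR)^{-1/3}$: either $\kappa R\le1$ and it equals one, or its cube is at least $(\kappa/S)/(\kappa R)$. ∎

*Proof of Theorem 5.2(b).* Let $m=\lfloor1/p\rfloor\ge2$. Rounds $1,\dots,m-1$ are all partial with probability at least $1/e$. Since every $\delta_r$ is nonnegative, it suffices to bound $\sum_{r=1}^m\delta_r$ from below. If $K=1$, the value of $\eta_l$ has no effect, and we take it to be $1/L$.

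If $\eta,\eta_l\le100/L$, part (a) with horizon $m$ gives
$$\sum_{r=1}^m\delta_r=\Omega\big(LD^2\max\{1,(m^2/S)^{1/3}\}\big),$$
which is the required bound.

For larger steps, give all clients $f(x)=\frac\lambda2(x-D)^2$ and start at $0$. On the event above, for $1\le r\le m$,
$$x^r=Ds_r,\qquad s_r=\eta\lambda\sum_{j<r}\rho^j,\qquad\rho=(1-\eta\lambda)\,\frac{1-(1-\eta_l\lambda)^K}{K\eta_l\lambda}.$$
Two cases remain.

*Case 1: $\eta_lL\ge52$, and hence $K\ge2$.* Choose $\lambda\in\{L,L/2\}$ with $|1-\eta\lambda|\ge1/3$, and put $z=\eta_l\lambda\ge26$. Then
$$|\rho|\ge\frac{(z-1)^K-1}{3Kz}\ge\frac{z-2}6\ge4,\qquad\frac{|s_{r+1}|}{|s_r|}\ge\frac{|\rho|^{r+1}-1}{|\rho|^r+1}\ge3 .$$
So $|s_r-1|<1/2$ holds for at most one $r$.

*Case 2: $\eta_lL<52$ and $\eta L>100$.* Choose $\lambda=L/26$. Then $\eta\lambda>3$ and $\rho\le0$. For every odd $r$,
$$s_r=\eta\lambda\,\frac{1+|\rho|^r}{1+|\rho|}\ge\frac32 .$$

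In both cases, at least $m/2$ of the iterates have gap at least $\lambda D^2/8$. Thus $\sum_{r=1}^m\delta_r=\Omega(LD^2/p)$, and $1/p\ge\max\{1,(p^2S)^{-1/3}\}$. ∎

### C.3 Proof of Proposition 5.3

Put $p=S/N$. Here $e^r=g^r-\nabla f(x^r)$ is centered given the past. So the inner product in (4) has mean zero whenever $z$ is determined before round $r$.

Let $\psi_i^r=\phi_i^r$ if $i\in S^0\cup\dots\cup S^{r-1}$, and $\psi_i^r=x^*$ otherwise. Define
$$V_r=\frac1N\sum_i\mathbb E\|x^r-\psi_i^r\|^2,\qquad\Psi_r=\frac1N\sum_i\mathbb Ef(\psi_i^r)-f^*,\qquad\mathcal E=\eta^2\sum_{r<R}\mathbb E\|e^r\|^2 .$$
We have $\mathbb E\|\phi_i^r-\psi_i^r\|^2\le(1-p)^rD^2$. Lemma A.2 and $\eta^2L^2\le pS/64$ therefore give
$$\mathcal E\le\frac1{32}\Big(p\sum_{r<R}V_r+D^2\Big).\tag{16}$$

For $i\in S^r$, use $\|x^{r+1}-\psi_i^r\|^2\ge\frac12\|x^r-\psi_i^r\|^2-\|x^{r+1}-x^r\|^2$. This yields
$$V_{r+1}\le\frac1N\sum_i\mathbb E\|x^{r+1}-\psi_i^r\|^2-\frac p2V_r+2p\,\mathbb E\|x^{r+1}-x^r\|^2 .$$
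Applying (4) with $z=\psi_i^r$ and with $z=x^r$, we obtain
$$V_{r+1}\le(1-\tfrac p2)V_r+2\eta(\Psi_r-\delta_{r+1})+4p\eta(\delta_r-\delta_{r+1})+6\eta^2\mathbb E\|e^r\|^2 .$$

Since $\Psi_0=0$ and $\Psi_{r+1}=(1-p)\Psi_r+p\delta_r$, we have $\sum_{r<R}\Psi_r\le\sum_{r<R}\delta_r$. Summing the recursion and using $\eta\delta_0\le D^2/16$ gives
$$p\sum_{r<R}V_r\le2D^2+12\eta\delta_0+12\mathcal E\le3D^2+12\mathcal E .$$
By (16), $\mathcal E\le D^2/5$. Finally, summing (4) with $z=x^*$ gives $2\eta\sum_{r=1}^R\delta_r\le D^2+2\mathcal E\le2D^2$, which proves the proposition. ∎
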